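# Sylow Subgroups Bound the Latent Dimension of Universal $G$-invariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many invariant features a network needs in order to approximate every continuous function of $n$ vectors in $\mathbb R^d$ that is invariant to a subgroup $G\le S_n$. Existing general bounds are close to $2nd$. We prove that $(n+\kappa)d+O(\log|G|)$ features suffice, where $\kappa=\max_p (n-o_p)/(p-1)$ and $o_p$ is the number of orbits of a Sylow $p$-subgroup. For cyclic shifts of prime length $n$, the bound is $(n+1)d+10$. The features are computed by one finite ReLU network, which does not depend on the target or the accuracy. For many groups, including the cyclic groups of squarefree order and the dihedral groups of odd degree, the coefficient $n+\kappa$ is optimal.

## 1 Introduction

Most invariant networks work in two stages. The first computes a vector of invariant features, and the second applies a multi-layer perceptron to it. The least length of this vector that permits universal approximation is a basic measure of the cost of the symmetry.

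Kicki et al. [1] introduced a Sum-Product layer for an arbitrary $G\le S_n$. Building on Yarotsky [2], they showed that their network is universal with $N_{inv}$ features, where $N_{inv}$ is the size of a generating set of polynomial invariants. It is in fact enough for the features to separate orbits. Dym and Gortler [3] achieve this with $2nd+1$ features. Cahill et al. [4, Corollary 13] achieve it with $2nd$ max filters $x\mapsto\max_g\langle gx,z\rangle$.

Treating the $G$-fixed subspace separately lowers the last bound to $(2n-o)d$, where $o$ is the number of orbits of $G$ on the indices. This is the best bound for general $G$ that we know. It applies to the network of [1], since a max filter is a limit of rescaled logarithms of Sum-Product channels with exponential factors. For $G=S_n$, Syed et al. [5] recently gave lower bounds for particular pooling architectures.

The factor 2 in these upper bounds comes from general position. We show that it can often be reduced, by an amount that depends on the primes dividing $|G|$. For example, a periodic signal of length 101 is determined up to shift by 107 continuous features, while the bound above gives 201. For pentagons in $\mathbb R^d$ with no marked first vertex, $6d+10$ features suffice in place of $9d$, and the coefficient 6 cannot be lowered.

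The proof embeds the orbit space by working at one prime at a time. The closest earlier result we know is due to Rees [6], who embeds manifolds with only odd torsion, such as odd-order lens spaces, in about $3/2$ times their dimension. Our spaces are singular, and our ratio can be arbitrarily close to 1.

Several ideas are borrowed:

- Obtaining embeddings from desuspensions goes back to Browder [7] and the Browder–Casson–Sullivan–Wall theorem [8]; see also [9].
- The range in the first half of Lemma 5 is essentially the one in which Heuts [10] describes $p$-local spaces by Lie algebras.
- Telescopes of equivariant self-maps were used by Conner and Floyd [11].
- Özaydin [12] removed equivariant obstructions prime by prime.
- Our lower bound applies Thom's obstruction [13].

## 2 A $G$-invariant Architecture with Few Latent Features

The input is $x=[x_1\,\dots\,x_n]^T\in\mathbb R^{n\times d}$, and $G$ permutes its rows. The network of [1] has the form

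$$\Gamma(x)=f_{out}(\Sigma\Pi(f_{in}(x))),\qquad \Sigma\Pi(y)=\sum_{g\in G}\prod_{j=1}^n y_{g(j),j}.$$

Here $f_{in}:\mathbb R^{n\times d}\to\mathbb R^{n\times n\times n_{mid}}$ is $G$-equivariant, and the products are taken separately in each of the $n_{mid}$ channels. The perceptron $f_{out}$ has one hidden layer and a continuous non-polynomial activation. We call $f_{in}$ *row-wise* if $f_{in}(x)_{ij}=\phi_j(x_i)$ for networks $\phi_j$. This is the case analyzed in [1].

For a prime $p$, let a Sylow $p$-subgroup of $G$ have order $p^{a_p}$ and $o_p$ orbits on $\{1,\dots,n\}$. Define the integers

$$\kappa_p=\frac{n-o_p}{p-1},\qquad \kappa=\max_p\kappa_p,\qquad a=\max_p a_p\le\log_2|G|.$$

**Proposition 1.** *Let $G\le S_n$, $d\ge1$ and*

$$m\ \ge\ (n+\kappa)d+2a+8.$$

*There is a $G$-invariant map $\eta:\mathbb R^{n\times d}\to\mathbb R^m$, computed exactly by a finite ReLU network, that is a bi-Lipschitz embedding of the orbit space. Moreover, let $\mathcal K$ be compact and invariant, let $f:\mathcal K\to\mathbb R^{n_{out}}$ be continuous and invariant, and let $\epsilon>0$.*

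*(a) Some $f_{out}\circ\eta$ is within $\epsilon$ of $f$ on $\mathcal K$. It has the form $\Gamma$, with $n_{mid}=m$ and an equivariant $f_{in}$ independent of $f$, $\mathcal K$ and $\epsilon$.*

*(b) Some $f_{out}\circ W\circ\Sigma\Pi\circ f_{in}$ is within $\epsilon$ of $f$ on $\mathcal K$, where $f_{in}$ is row-wise and $W$ is a linear map to $\mathbb R^m$.*

In both parts the perceptron receives $m$ invariant features. In (b) each feature is a linear combination of channels, and we do not bound the number of channels combined.

To state the converse, let $m^*(G,d)$ be the least $m$ such that every $f$ as above is a uniform limit of maps $\rho\circ h$, with $h:\mathcal K\to\mathbb R^m$ continuous and invariant and $\rho$ continuous on $\mathbb R^m$. No architecture is prescribed, and $h$ may depend on $f$. A single feature map that serves all scalar targets also serves all vector-valued ones, so it needs at least $m^*$ coordinates.

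**Proposition 2.** *Let $p$ be the smallest prime dividing $|G|$, and suppose $p^2\nmid|G|$. Then for infinitely many $d$,*

$$m^*(G,d)\ \ge\ (n+\kappa_p)d-n.$$

Both propositions are proved in the supplementary material.

## 3 Analysis for Particular Groups

Since $o_p\ge o$, we always have $n+\kappa\le 2n-o$. Equality requires $o_2=o$. Hence Proposition 1 strictly lowers the coefficient of $d$ unless every orbit of $G$ has size a power of two. Table 1 lists examples.

*Table 1: Coefficient of $d$ in the number of features, for transitive groups. Here $p$ is the smallest prime dividing $|G|$.*

| Group | From [4] | Proposition 1 | Optimal? |
|---|---|---|---|
| $\mathbb Z_n$, $n$ prime | $2n-1$ | $n+1$ | yes |
| $\mathbb Z_n$, $p^2\nmid n$ | $2n-1$ | $n+n/p$ | yes |
| $D_{2n}$, $n$ odd | $2n-1$ | $(3n-1)/2$ | yes |
| any $\mathbb Z_n$ | $2n-1$ | $n+n/p+\dots+n/p^{a_p}$ | not determined |
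| any $G$ | $2n-1$ | at most $n+(n-1)/(p-1)$ | not determined |

In the first three rows $\kappa=\kappa_p$, so the two propositions give $\limsup_{d\to\infty}m^*(G,d)/d=n+\kappa$.

The gain does not require large $d$. For $d=1$ and a prime $n\ge5$, Proposition 3 below gives $n+6$ features for $\mathbb Z_n$. By invariance of domain, no continuous orbit-separating map has fewer than $n$.

## 4 Conclusion

Universal $G$-invariant approximation needs at most $(n+\kappa)d+2a+8$ latent features. For groups whose order has no small prime factor, this is asymptotically about half of the general-position bound. It remains open whether $n+\kappa$ is optimal for all groups, for instance for $\mathbb Z_4$. It is also open whether a row-wise $f_{in}$ can reach the bound without the map $W$.

## References

[1] P. Kicki, M. Ozay, P. Skrzypczyński. A new neural network architecture invariant to the action of symmetry subgroups. arXiv:2012.06452.

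[2] D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306.

[3] N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[4] J. Cahill, J. W. Iverson, D. G. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[5] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[6] E. Rees. Embedding odd torsion manifolds. *Bull. London Math. Soc.* 3, 1971.

[7] W. Browder. Embedding smooth manifolds. *Proc. ICM*, Moscow, 1966.

[8] C. T. C. Wall. *Surgery on Compact Manifolds*, 2nd ed. AMS, 1999.

[9] J. R. Klein. On embeddings in the sphere. arXiv:math/0310236.

[10] G. Heuts. Goodwillie approximations to higher categories. arXiv:1510.03304.

[11] P. E. Conner, E. E. Floyd. On the construction of periodic maps without fixed points. *Proc. AMS* 10, 1959.

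[12] M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.

[13] R. Thom. Espaces fibrés en sphères et carrés de Steenrod. *Ann. Sci. ENS* 69, 1952.

[14] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[15] S. T. Ahearn, N. J. Kuhn. Product and other fine structure in polynomial resolutions of mapping spaces. *Algebr. Geom. Topol.* 2, 2002.

[16] I. Hambleton, S. Pamuk, E. Yalçın. Equivariant CW-complexes and the orbit category. arXiv:0807.3357.

[17] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[18] M. M. Cohen. Simplicial structures and transverse cellularity. *Ann. of Math.* 85, 1967.

## 5 Supplementary Material

### 5.1 Proposition 1 and its reduction to an embedding problem

We prove a statement about all orientation-preserving representations. We write PL for piecewise linear.

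**Proposition 3.** *Let a finite group $G$ act on $V=\mathbb R^D$ by orientation-preserving orthogonal maps. For each prime $p$ dividing $|G|$, let $P$ be a Sylow $p$-subgroup, of order $p^{a_p}$, and put $c_p=D-\dim V^P$. Let $r\ge6$ be even, with*

$$r\ \ge\ 3+\frac{c_p+pa_p+2}{p-1}\qquad\text{for all such }p.\tag{1}$$

*Then some $G$-invariant, positively homogeneous PL map $V\to\mathbb R^{D+r}$ separates orbits.*

*Proof of Proposition 1.* Take $V=\mathbb R^{n\times d}\oplus\mathbb R$, where $G$ acts on the last line by its determinant on $\mathbb R^{n\times d}$. This action preserves orientation. We have $c_2\le\kappa_2d+1$, and $c_p=(p-1)\kappa_pd$ for odd $p$.

Hence (1) holds for whichever of $\kappa d+2a+6$ and $\kappa d+2a+7$ is even. Restrict the resulting map to $\mathbb R^{n\times d}$ and pad it with zeros to obtain $\eta$. It has finitely many linear pieces, so a ReLU network computes it [14].

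The functions $\|\eta(x)-\eta(y)\|_\infty$ and $\min_g\|x-gy\|_\infty$ have the same zeros. Both are linear on the cones of a common finite simplicial fan. Comparing them on its rays shows that $\eta$ is bi-Lipschitz.

Since $\eta$ embeds $\mathcal K/G$, Tietze's theorem gives a continuous $\rho$ on $\mathbb R^m$ with $f=\rho\circ\eta$. Approximate $\rho$ on $\eta(\mathcal K)$ by a perceptron $f_{out}$. Setting $f_{in}(x)_{i1}=\eta(x)/|G|$, with all other entries equal to 1, proves (a).

For (b), approximate $\eta$ on $\mathcal K$ by a polynomial map and average it over $G$. Each coordinate becomes a linear combination of terms $\sum_g\prod_j\phi_j(x_{g(j)})$, with monomials $\phi_j$ on $\mathbb R^d$. Use one channel for each term and approximate the monomials by networks. Uniform continuity of $f_{out}$ near $\eta(\mathcal K)$ finishes the proof. ∎

The proof of Proposition 3 uses three known theorems.

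**Theorem 1** (the $\pi$–$\pi$ theorem, [8, Theorem 3.3]). *Let $(Z;Y,Z')$ be a finite simple Poincaré triad of dimension at least 6, with $Z$ and $Y$ simply connected. Suppose a degree-one normal map from a compact PL manifold triad is a simple homotopy equivalence of pairs over $(Z',Y\cap Z')$. Then it is normally cobordant, relative to that part, to a homotopy equivalence of triads.*

**Theorem 2** (Goodwillie; see [15]). *For a 0-connected spectrum $E$, the spectrum $\Sigma^\infty\Omega^\infty E$ is the limit of a natural tower with layers $(E^{\wedge w})_{hS_w}$, $w\ge1$. The map to the first layer is the counit.*

**Theorem 3** ([16, Theorem 3.9 and Remark 3.11], applied to the constant module). *On the category of orbits $G/Q$ with $Q$ a $p$-subgroup, the constant contravariant functor $\mathbb Z_{(p)}$ has a projective resolution over $\mathbb Z_{(p)}$ of length at most $a_p$.*

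We also use the transfer and Smith theory [17, Chapter III].

Lemma 4 reduces the embedding problem to desuspending a diagram of spectra. Lemma 5 desuspends at one prime, provided certain obstruction groups vanish. Lemma 6 replaces the orbit space by a space on which they do vanish.

### 5.2 The dualizing diagram

Let $\Omega$ be an open union of cells in a locally finite, finite-dimensional regular CW complex. Order its open cells by the face relation, and write $\operatorname{st}e=\bigcup_{e'\ge e}e'$. A *diagram* on $\Omega$ has maps from cells to their faces. Diagrams of spaces or spectra, and their limits and colimits, are understood in the homotopy-coherent sense.

For a finite open union of cells $U\subset\Omega$, let $\mathbb D(U)$ be the Spanier–Whitehead dual of the one-point compactification $U^+$. Collapse maps make $\mathbb D$ covariant in $U$. We extend it to infinite $U$ by colimits, so that $H_{-i}\mathbb D(U)=H^i_c(U)$. The *dualizing diagram* is $\omega_e=\mathbb D(\operatorname{st}e)$.

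Filtering by the dimension of cells gives a finite filtration of $\omega$. Its quotients are sums of free diagrams, one for each cell $e$. The free diagram of $e$ equals $S^{-\dim e}$ on the faces of $e$ and is zero elsewhere. Evaluating on these quotients gives

$$\operatorname*{colim}_{e\subset U}\omega_e\simeq\mathbb D(U),\qquad [\omega,\Sigma^{-i}H\Lambda]=H_i(\Omega;\Lambda).\tag{2}$$

Here $\Lambda$ is a diagram of abelian groups, and $H\Lambda$ is its Eilenberg–Mac Lane diagram. The groups $H_*(\Omega;\Lambda)$ are the homology of the cellular complex $C_i=\prod_{\dim e=i}\Lambda_e$.

### 5.3 From a desuspension to an embedding

**Lemma 4.** *Let $X$ be a finite contractible simplicial complex and let $N\ge\dim X+6$. Suppose $\Sigma^{N-1}\omega\simeq\Sigma^\infty F$ for a diagram $F$ of simply connected pointed spaces on $X$. Then $X$ has a PL embedding in $\mathbb R^N$.*

*Proof.* We build a homotopy model of an $N$-ball cut into blocks dual to the simplices of $X$, and then realize it by surgery.

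*The model.* Take $F$ to be a strict diagram of CW complexes. For an open union of simplices $U$, form the unpointed Bousfield–Kan homotopy colimits

$$Y_U=\operatorname*{hocolim}_{\sigma\subset U}F_\sigma\ \subset\ Z_U=\operatorname*{hocolim}_{\sigma\subset U}\operatorname{Cone}(F_\sigma).$$

These constructions preserve unions and intersections of the sets $U$. The pair $(Z_U,Y_U)$ is 2-connected. By (2), $H_i(Z_U,Y_U)=H_c^{N-i}(U)$, naturally in $U$ and in pairs of such sets.

Write $(Z,Y)$, $(Z_\sigma,Y_\sigma)$ and $(\dot Z_\sigma,\dot Y_\sigma)$ for the cases $U=X$, $U=\operatorname{st}\sigma$ and $U=\operatorname{st}\sigma\setminus\sigma$. Then $Z$ and $Z_\sigma$ are contractible, and $Y_\sigma\simeq F_\sigma$. Put $\partial Z_\sigma=Y_\sigma\cup\dot Z_\sigma$. By the 2-connectivity, $Y$ and $\partial Z_\sigma$ are simply connected.

The homology of $(Z_\sigma,\partial Z_\sigma)$ is $\mathbb Z$ in degree $N-\dim\sigma$, generated by the elementary cochain $\sigma^*$. Thus $\partial Z_\sigma\simeq S^{N-\dim\sigma-1}$. Likewise $(Z,Y)\simeq(D^N,S^{N-1})$, with fundamental class $\sum_v v^*$, the sum over all vertices.

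*Dissections.* A *dissection* of a compact PL $N$-manifold $M$ is a cover by compact subpolyhedra $M_v$, indexed by the vertices of $X$, with the following properties. Put $M_\sigma=\bigcap_{v\in\sigma}M_v$ and $\dot M_\sigma=\bigcup_{\tau>\sigma}M_\tau$.

- The intersection is empty for vertex sets that are not simplices.
- Near any compact part of $M_\sigma\setminus\dot M_\sigma$, the manifold is a PL product of this stratum with the simplex $\sigma$. In this product, $M_v$ is the set where the barycentric coordinate of $v$ is largest.

Then $M_\sigma$ is a manifold of dimension $N-\dim\sigma$, with boundary $\dot M_\sigma\cup(M_\sigma\cap\partial M)$. The inverse images of the dual cones under a simplicial map $M\to X$ form a dissection [18].

We consider stably framed dissected manifolds with degree-one maps $u:(M,\partial M)\to(Z,Y)$ such that $u(M_\sigma)\subset Z_\sigma$ for all $\sigma$.

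To obtain one, start with a homotopy equivalence $u$ from $(D^N,S^{N-1})$. Dissect $D^N$ using a simplicial approximation of the composite $D^N\to Z\to X$. Then $u(M_\sigma)$ lies over $\operatorname{st}\sigma$. The part of $(Z,Y)$ over $\operatorname{st}\sigma$ deformation retracts to $(Z_\sigma,Y_\sigma)$. Homotopy extension, applied in order of decreasing dimension, therefore arranges that $u(M_\sigma)\subset Z_\sigma$.

Every such $u$ has degree $\pm1$ on each block. For vertices, this follows from $u_*[M]=\sum v^*$. It passes to higher simplices because the boundary maps send $[M_\sigma]$ to $\sum\pm[M_\tau]$ and $\sigma^*$ to $\sum\pm\tau^*$. Both sums run over the cofaces $\tau$ of one higher dimension.

*Surgery.* In order of decreasing $\dim\sigma$, we make

$$(M_\sigma;\,M_\sigma\cap\partial M,\,\dot M_\sigma)\longrightarrow(Z_\sigma;\,Y_\sigma,\,\dot Z_\sigma)\tag{3}$$

a homotopy equivalence of triads. Suppose this has been done for all $\tau>\sigma$. By gluing, $(\dot M_\sigma,\partial\dot M_\sigma)\to(\dot Z_\sigma,\dot Y_\sigma)$ is an equivalence. For the purpose of applying Theorem 1, we may replace the latter pair by the former.

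Poincaré duality holds for this manifold pair and for the homotopy sphere $\partial Z_\sigma$, with compatible fundamental classes. By the five lemma, it holds for $(Y_\sigma,\dot Y_\sigma)$. Integer coefficients suffice, because $Y_\sigma$ is simply connected. Finiteness and simplicity are automatic, since $Y_\sigma$ and $Z_\sigma$ are simply connected with finitely generated total homology.

Theorem 1 now gives a framed cobordism $R$, relative to $\dot M_\sigma$, from (3) to an equivalence with source $M'_\sigma$.

We extend this cobordism to $M$. Remove a collar of $\dot M_\sigma$, on which $R$ is a product, and keep the same names for the trimmed pieces. By a radial homotopy in $\sigma$, make $u$ independent of the second coordinate on a product neighborhood $M_\sigma\times\sigma$. Attach $R\times\sigma$ to the top of $M\times[0,1]$ along this neighborhood.

At the new end, $M_\sigma\times\sigma$ has been replaced by $(R\times\partial\sigma)\cup(M'_\sigma\times\sigma)$. Dissect this piece by its $\sigma$-coordinate, and map it through $R\to Z_\sigma$. Only the blocks of faces $\rho\le\sigma$ change. Since $Z_\sigma\subset Z_\rho$ for these faces, the induction continues.

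*The embedding.* At the end, $M$ and all the $M_\sigma$ are contractible, have simply connected boundaries, and have dimension at least 6. By the $h$-cobordism theorem they are PL balls.

Embed the dual cone of each $\sigma$ in $M_\sigma$, again by decreasing dimension. Its base is already embedded in $\dot M_\sigma\subset\partial M_\sigma$, and we extend by coning inside the ball. Different blocks have disjoint interiors. This embeds $X$ in $M\subset\mathbb R^N$. ∎

### 5.4 Desuspension at one prime

Given a diagram $E$, call another diagram *adapted* to $E$ if it inverts every arrow that $E$ inverts.

**Lemma 5.** *Let $s\ge3$. Let $E$ be a diagram of $(s-1)$-connected spectra whose homology groups are finitely generated $\mathbb Z_{(p)}$-modules. Suppose that $[E,\Sigma^kH\Lambda]=0$ for all $k>p(s-2)+2$ and all adapted diagrams $\Lambda$ of $\mathbb Z_{(p)}$-modules. Then $E\simeq\Sigma^\infty F$ for a diagram $F$ of simply connected pointed $p$-local spaces.*

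*Proof.* We improve a map $\Sigma^\infty F\to E$ one degree at a time. Throughout, $F$ is adapted, $(s-1)$-connected, and $p$-local of finite type. Let $J$ denote the fiber of the map. We start with $F=\Omega^\infty E$, for which $J$ is $(2s-1)$-connected by Theorem 2.

*The inductive step.* Suppose $J$ is $(j-1)$-connected, with $j\ge2s$. The diagram $\Lambda=\pi_jJ$ is adapted. Assume for now that

$$\text{the truncation }J\to\Sigma^jH\Lambda\text{ extends over }\Sigma^\infty F.\tag{4}$$

Let $F'$ be the fiber of the adjoint map $F\to K(\Lambda,j)$. It is again adapted.

By (4), $H_jF=\Lambda\oplus H_jE$, and $H_{j+1}F\to H_{j+1}E$ is onto. Since $H_{j+1}K(\Lambda,j)=0$, the Serre exact sequence shows that $\tilde H_iF'\cong H_iE$ for $i\le j$, and that $H_{j+1}F'\to H_{j+1}F$ is onto. So the new fiber $J'$ is $j$-connected.

The maps $F'\to F$ become arbitrarily highly connected, so the limit of the resulting tower proves the lemma.

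It remains to establish (4). Put $q=p(s-2)+1$. For $j>q$, the obstruction lies in $[E,\Sigma^{j+1}H\Lambda]$, which vanishes by hypothesis. If $p=2$, this covers every $j\ge2s$.

*The steps with $j\le q$.* Let $p$ be odd, and let the integer $\ell$ be a primitive root modulo $p$. We carry out these steps in the category of diagrams with an endomorphism $\psi$, starting from $\psi=\ell\cdot\mathrm{id}$ on $E$. At every cell we maintain the following condition.

> **(W)** For $i\le q$, each eigenvalue of $\psi$ on $H_i(J;\mathbb F_p)$ equals $\ell^w$ for some $w\ge2$ with $w(s-2)\le i-2$.

Initially (W) follows from Theorem 2. The $w$-th layer begins in degree $ws$, which exceeds $q$ if $w\ge p$. For $w<p$, its homology is the module of coinvariants of $H_*(E;\mathbb F_p)^{\otimes w}$, on which $\psi$ acts by $\ell^w$.

Condition (W) forces $2\le w\le p-1$, so $\ell^w\not\equiv\ell\pmod p$. Hence $\psi-\ell$ is invertible on $\Lambda/p$, and by Nakayama's lemma on $\Lambda$.

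Let $L$ be the exact functor that takes the mapping telescope of $\psi-\ell$. It annihilates $E$ and leaves $H\Lambda$ unchanged. The composite

$$\Sigma^\infty F\to L\Sigma^\infty F\simeq LJ\to L\Sigma^jH\Lambda\simeq\Sigma^jH\Lambda$$

gives (4), compatibly with $\psi$.

We now check (W) for $J'$, using coefficients in $\mathbb F_p$. Only $j<i\le q$ matters. There is an exact sequence

$$H_{i+1}(F,F')\to H_iJ'\to H_iJ.$$

By the relative Serre spectral sequence of $F'\to F$, the first term is filtered by subquotients of

$$H_u(F)\otimes\tilde H_v(K(\Lambda,j-1)),\qquad u+v=i.$$

By Cartan's calculation, the cohomology of $K(\Lambda,j-1)$ is generated under products and Steenrod operations by its parts of degrees $j-1$ and $j$. These are dual to $\Lambda/p$ and to the subgroup $\Lambda[p]$ of elements killed by $p$. The eigenvalues on $\Lambda[p]$ occur on $\Lambda/p$, because $\Lambda[p]$ embeds in some $\Lambda/p^t$, which is filtered by quotients of $\Lambda/p$.

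An eigenvalue on $\tilde H_v(K(\Lambda,j-1))$ is therefore a product of $k\ge1$ eigenvalues on $\Lambda/p$, where $k(j-1)\le v$. By (W), it equals $\ell^w$ with

$$w\ge2,\qquad w(s-2)\le k(j-2)\le v-k.$$

Suppose $u=0$. The required bound $w(s-2)\le i-2$ is immediate for $k\ge2$, and follows from $i>j$ for $k=1$.

Suppose $u>0$. The eigenvalues on $H_u(F)$ come from $E$ or from $J$, so they equal $\ell^{w'}$ with $w'\ge1$ and $w'(s-2)\le u-2$. Then $(w+w')(s-2)\le i-2$, as required. ∎

### 5.5 An auxiliary space with $p$-group stabilizers

**Lemma 6.** *Let $p$ divide $|G|$. There is an invariant open union of simplices $T$ in a locally finite $G$-simplicial complex of dimension at most $a_p+2$, such that all stabilizers of points of $T$ are $p$-groups. Moreover, there are a finite invariant open union of simplices $T_1\subset T$ and an invariant pointed map $T_1^+\to S^2$ that induces an isomorphism*

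$$\tilde H^*(S^2;\mathbb Z_{(p)})\ \cong\ H_c^*(T/H;\mathbb Z_{(p)})\qquad\text{for every }H\le G.$$

*Proof.* Write $b=a_p\ge1$. Let $\mathcal E$ be a $G$-CW complex with finitely many cells in each dimension, whose stabilizers are $p$-groups, and with $\mathcal E^Q$ contractible for every $p$-subgroup $Q$. The realization of the simplicial set $k\mapsto(G/P)^{k+1}$ is an example.

If $Q$ is a Sylow $p$-subgroup of $H$, then $\mathcal E$ is $Q$-contractible. By transfer, $\mathcal E/H$ is $\mathbb Z_{(p)}$-acyclic.

The cellular chain complexes $C_*(\mathcal E^Q)$ form a free resolution $C_*$ of the constant functor $\mathbb Z$. Let $\mathcal Z\subset C_b$ be the subfunctor of cycles. By Theorem 3, it becomes a direct summand after localization at $p$. Clearing denominators gives a map $\theta:C_b\to\mathcal Z$ whose restriction to $\mathcal Z$ is multiplication by an integer $\mu$ prime to $p$.

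Let $\Delta$ be the $b$-skeleton of $\mathcal E$ and put $A=\Sigma(\Delta_+)$. For a $p$-subgroup $Q$, the space $A^Q$ is equivalent to a wedge of a circle and $(b+1)$-spheres. So every class in $\mathcal Z(Q)=H_{b+1}(A^Q)$ is spherical.

Define a pointed $G$-map $\alpha:A\to A$ as follows. Start with the map of degree $\mu$ in the suspension coordinate. Choose one top cell $e$ in each orbit, and let $Q$ be its stabilizer. Pinch off a sphere from $e$, map it to $A^Q$ by the class $-\theta(e)$, and extend equivariantly. On the top chains, $\alpha$ induces $\mu-\theta$.

The reduced $\mathbb Z_{(p)}$-homology of $A/H$ is free and lies in degrees 1 and $b+1$. In degree 1 it is $\mathbb Z_{(p)}$, it is detected by the projection $A\to S^1$, and $\alpha$ acts by the unit $\mu$. In degree $b+1$ it is generated by the image of $\mathcal Z(1)$, since $\mathcal E/H$ is acyclic. There $\alpha$ acts by zero. Thus the projection induces

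$$\tilde H^*(S^1;\mathbb Z_{(p)})\cong\operatorname*{colim}_{\alpha^*}\tilde H^*(A/H;\mathbb Z_{(p)}).\tag{5}$$

By equivariant simplicial approximation, we may take $A$ simplicial and $\alpha$ PL. This keeps the dimension, and keeps $p$-group stabilizers away from the base point. Glue PL mapping cylinders along the sequence $A_0\leftarrow A_1\leftarrow\cdots$ of copies of $\alpha$. Remove $A_0$ and the ray of base points, and call the result $T$.

Let $T_i$ be the part of $T$ strictly before $A_i$. The first $i$ cylinders deformation retract to $A_0$, so $T_i^+\simeq\Sigma A$ equivariantly. The collapse $T_{i+1}^+\to T_i^+$ corresponds to $\Sigma\alpha$. The lemma is now the suspension of (5). ∎

### 5.6 Proof of Proposition 3

Put $N=D+r$. Let $B\subset V$ be an invariant convex polytope with interior $B^\circ\ni0$. Triangulate it invariantly and subdivide barycentrically twice. Then $X=B/G$ is a contractible simplicial complex. Put $X^\circ=B^\circ/G$, and let $E=\Sigma^{N-1}\omega$ on $X^\circ$. We desuspend each localization of $E$ and then combine the results.

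**Away from $|G|$.** Let $R_0=\mathbb Z[1/|G|]$. For a simplex $\sigma$ of $X^\circ$, the inverse image of $\operatorname{st}\sigma$ in $V$ is a disjoint union of open $D$-balls. The group permutes them transitively and preserves their orientations.

By transfer, $H_c^*(\operatorname{st}\sigma;R_0)$ and $H_c^*(X^\circ;R_0)$ are both $R_0$, concentrated in degree $D$. The map between them is multiplication by the number of balls, which is a unit. Hence $E\otimes R_0\simeq\Sigma^\infty F^{(0)}$, where $F^{(0)}$ is the constant diagram at the $R_0$-local sphere of dimension $r-1$.

**At a prime $p$ dividing $|G|$.** Take $T$ from Lemma 6, subdivided barycentrically twice, and put

$$\Omega=(B^\circ\times T)/G.$$

Its cells are the orbits of products $\sigma\times t$ of simplices. The star of such a cell is $(\operatorname{st}\sigma\times\operatorname{st}t)/(G_\sigma\cap G_t)$. Let $E'$ be the $p$-localization of $\Sigma^{N+1}\omega$ on $\Omega$. Since $\dim\Omega\le D+a_p+2$, this diagram is $(s-1)$-connected for $s=r-a_p-1$. By (1), $s\ge3$.

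We claim that every $\Lambda$ adapted to $E'$ satisfies

$$H_i(\Omega;\Lambda)=0\qquad\text{for }i<\dim V^P.\tag{6}$$

Filter the cellular complex by $\dim t$. The quotients are products of cellular complexes of the spaces $B^\circ/Q$, shifted up by $\dim t$, where $Q=G_t$ is a $p$-group. Filter each of these further by the order of the stabilizer in $Q$. Both filtrations are finite, so it suffices to treat one resulting stratum $S$.

Suppose $\sigma\le\sigma'$ have the same stabilizer $H$ in $Q$. For $H'\le H$, the $H'$-fixed parts of $\operatorname{st}\sigma'\subset\operatorname{st}\sigma$ are nonempty open star-shaped subsets of $V^{H'}$. The collapse $(\operatorname{st}\sigma)^+\to(\operatorname{st}\sigma')^+$ is therefore a degree-one map of spheres on every fixed set. By the equivariant Whitehead theorem it is an $H$-homotopy equivalence.

So $E'$, and hence $\Lambda$, inverts all face relations within $S$. The complex of $S$ thus computes its Borel–Moore homology with coefficients in a local system.

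Identify $B^\circ$ radially with $V$. Translation by $V^Q$ preserves stabilizers in $Q$, so $S$ is a product with a factor $V^Q$. Its Borel–Moore homology therefore vanishes below $\dim V^Q$, which is at least $\dim V^P$. This proves (6).

By (2) and (6), $[E',\Sigma^kH\Lambda]=0$ for $k>r+c_p+1$ and $p$-local adapted $\Lambda$. Inequality (1) says precisely that $r+c_p+1\le p(s-2)+2$. Lemma 5 gives $E'\simeq\Sigma^\infty F'$.

Let $\pi:\Omega\to X^\circ$ be the projection. Define a diagram on $X^\circ$ by the pointed homotopy colimits

$$F^{(p)}_\sigma=\operatorname*{colim}_{e\subset\pi^{-1}(\operatorname{st}\sigma)}F'_e.$$

These spaces are simply connected and $p$-local. By (2), their suspension spectra are $\Sigma^{N+1}\mathbb D(\pi^{-1}\operatorname{st}\sigma)_{(p)}$.

The map $T_1^+\to S^2$ induces maps $\Sigma^{-2}\mathbb D(U)\to\mathbb D(\pi^{-1}U)$, natural in $U\subset X^\circ$. The inverse image of an open simplex $\tau$ is $\tau\times T/H$, where $H$ is the stabilizer of a lift of $\tau$. By Lemma 6 and induction over the simplices of $U$, these maps are $p$-local equivalences. Hence $\Sigma^\infty F^{(p)}\simeq E\otimes R_p$, where $R_p=\mathbb Z_{(p)}$.

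**Combining the primes.** Let $\lambda$ range over 0 and the primes dividing $|G|$. Since $r$ is even, each $F^{(\lambda)}_\sigma$ is rationally an odd-dimensional sphere. The adjoint maps $u_\lambda:F^{(\lambda)}\to\Omega^\infty(E\otimes R_\lambda)$ are therefore rational equivalences. Define $F$ as the homotopy pullback of

$$\Omega^\infty E\longrightarrow\prod_\lambda\Omega^\infty(E\otimes R_\lambda)\longleftarrow\prod_\lambda F^{(\lambda)}.$$

All the spaces shown are $(r-2)$-connected, so $F$ is simply connected.

Localize at any prime. Exactly one ring $R_\lambda$ does not invert that prime, and the maps $u_{\lambda'}$ with $\lambda'\ne\lambda$ become equivalences. So $F\to F^{(\lambda)}$ becomes an equivalence, and so does $\Sigma^\infty F\to E$. As this holds at every prime, $\Sigma^\infty F\simeq E$.

**The embedding.** The subcomplex $\partial B/G$ is collared in $X$, so $\omega$ vanishes on its simplices. Extend $F$ over these simplices by a point. Lemma 4 then gives a PL embedding $X\to\mathbb R^N$.

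After a translation, the composite $B\to X\to\mathbb R^N$ sends 0 to 0. Being PL, it is positively homogeneous near 0. The homogeneous extension of this germ to $V$ is invariant and separates orbits. ∎

### 5.7 Proof of Proposition 2

Let $C\le G$ have order $p$. Its generator has $b=\kappa_p$ nontrivial cycles. Put $V=\mathbb R^{n\times d}$, let $S(V)$ be its unit sphere, and let $L=S(V)/G$. We write $L^\vee$ for the reduced Spanier–Whitehead dual of $L$, and use coefficients in $\mathbb F_p$.

For odd $p$, put $\nu=2$ and let $\mathcal P^j$ be the Steenrod power. For $p=2$, put $\nu=1$ and $\mathcal P^j=Sq^j$.

*A consequence of universality.* Let $m=m^*(G,d)$. Choose an invariant target $f$ on $S(V)$ that embeds $L$ as a polyhedron in some Euclidean space. A neighborhood of the image retracts onto it.

Take a sufficiently close approximation $\rho\circ h$ of $f$. Then $\rho$ maps a compact polyhedral neighborhood $M$ of $h(S(V))$ into that neighborhood. The composite $L\to M\to L$ is homotopic to the identity, by retracting the straight-line homotopy.

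By Spanier–Whitehead duality, $\Sigma^{m-1}L^\vee$ is a retract of $\Sigma^\infty(S^m\setminus M)$. Its cohomology therefore satisfies the instability condition: $\mathcal P^j$ vanishes on classes of degree less than $\nu j$.

*A nonzero operation.* By Burnside's normal complement theorem, $G=G_0\rtimes C$, where $|G_0|$ is odd and prime to $p$. So $G_0$ preserves orientation, and $S(V)\to S(V)/G_0$ is a mod $p$ homology isomorphism by transfer. Smith theory, applied to its mapping cone, shows the same for $S(V)/C\to L$.

The space $S(V)/C$ is an iterated suspension of $L_0=S((V^C)^\perp)/C$. This is a lens space or a real projective space of dimension $\nu k-1$, where $k=(p-1)bd/\nu$. It has a class $z$ of degree $\nu$ with $z^{k-1}\neq0$. Its tangent bundle is stably a sum of $k$ line bundles, complex for odd $p$ and real for $p=2$, whose Euler classes are nonzero multiples of $z$.

By Atiyah duality, the fundamental class of $L_0$ corresponds to the Thom class $U$ of the stable normal bundle. The total Steenrod operation sends $U$ to $(1+z^{p-1})^{-k}U$, so

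$$\mathcal P^jU=\pm\binom{k+j-1}{j}z^{j(p-1)}U.$$

The corresponding class of $\Sigma^{m-1}L^\vee$ has degree $m-nd$.

For each large $t$, choose $d$ with $bd=\nu p^t+\delta$ and $1\le\delta\le b$. Put

$$j=p^{t+1}-k=p^t-(p-1)\delta/\nu.$$

Then $0<j(p-1)\le k-1$. The binomial coefficient is $\binom{p^{t+1}-1}{j}$, which is nonzero modulo $p$ by Lucas's theorem. Hence $\mathcal P^jU\ne0$, and instability gives

$$m-nd\ \ge\ \nu j\ =\ bd-p\delta\ \ge\ bd-n.$$

The last step uses $p\delta\le pb\le n$. ∎

### 5.8 Computational considerations

With $m$ features, each hidden neuron of $f_{out}$ has $m$ input weights, and an orbit is stored in $m$ real numbers. Because $\eta$ is bi-Lipschitz, a Lipschitz target remains Lipschitz as a function of the features.

These savings concern the latent representation and the layers after it. The proof of Proposition 3 is an existence argument, and gives no bound on the size of the network computing $\eta$ or on its distortion. The max filters of [4] use more features in the cases above, but they are explicit.
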